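\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sC}{\mathsf{C}}

\begin{document}

\title{Exact Capacity Region of the Thermal-Noise Lossy Bosonic Multiple Access Channel Above a Photon-Number Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the unassisted classical capacity region of the thermal-noise lossy bosonic multiple access channel (MAC) when the mean photon number received from each transmitter is above an explicit, finite threshold. The region is then exactly the one achieved by coherent states with joint detection. The result holds for any number of transmitters, any total transmissivity strictly between zero and one, and any environment temperature, including zero. The converse allows non-Gaussian codewords that are entangled across channel uses. A single transmitter above the threshold has exactly its coherent-state maximum rate, whatever power the others have. For two transmitters with a fixed splitting ratio and temperature, the threshold has the optimal order of growth as the loss vanishes. We also show that, at positive temperature, coherent states are not optimal even to first order when both photon budgets tend to zero in a fixed ratio. The capacity region below the threshold remains open.
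\end{abstract}

\section{Introduction}

The bosonic multiple access channel (MAC) models several optical or microwave transmitters whose fields are superposed at one receiver. It differs from the classical Gaussian MAC in that a transmitter cannot be switched off. Even when it carries no message, its mode injects quantum noise, and the transmitter chooses the state of that noise. One user may therefore raise the rate of another by sending nonclassical light. To find the capacity region, one must bound this help over all multimode states.

Yen and Shapiro \cite{yen} found the rate region of coherent-state encoding, showed that squeezing can enlarge it without loss to the environment, and bounded the individual rates by letting the receiver undo the combining beamsplitter. Shi and Zhuang \cite{shi} extended the inner and outer bounds to phase-insensitive MACs with any number of users, and showed that coherent states attain the sum capacity of the channel considered here. Anderson and Bash \cite{anderson} studied the Gaussian-input rates under thermal noise. They proved that the \emph{ratio} of a coherent-state rate to the outer bound tends to one at high power, gave examples in which squeezing helps, and left the exact individual capacities open. The \emph{difference} between the coherent-state rate and this outer bound does not vanish: it tends to $\log(1/\eta_1)$, where $\eta_1$ is the user's share of the combining beamsplitter.

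Recent work has addressed the decoding of coherent-state MAC codes \cite{wilde}, the capacities of general point-to-point Gaussian channels \cite{adesso,gao}, and the entropy photon-number inequality \cite{epni}. These results do not supply the missing converse. The channel seen by one user is Gaussian only if the other user's state is Gaussian, and for pure inputs the entropy photon-number inequality returns only the minimum output entropy. The problem contains that of communication with a passive helper \cite{oskouei}, a setting in which non-Gaussian states are known to have a large effect on quantum capacity \cite{lami}. We know of no earlier determination of the capacity region at finite, nonzero powers.

We prove that the coherent-state region is exactly the capacity region once each user delivers at least
\begin{align}
E_*=\frac{9(N+1)^2}{(1-\eta_2)(1+\bar n_T)}-N,\qquad N=(1-\eta_2)\bar n_T, \label{eq:threshold}
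\end{align}
photons per mode to the receiver (Theorem~\ref{thm:main}). Here $\eta_2\in(0,1)$ is the total transmissivity and $\bar n_T\ge0$ is the mean photon number of the environment. This replaces the asymptotic statement of \cite[Lemma 1]{anderson} by an equality at finite power, for any number of users. The idea is that light lost to the environment can be measured to locate the helper's state in phase space. A suitably compressed record of this measurement costs no more than the excess entropy that the received codewords already have. For two users with $\eta_1$ and $\bar n_T$ fixed, the growth of $E_*$ as $1/(1-\eta_2)$ cannot be improved (Lemma~\ref{lem:lossless}). We also find that the low-power optimality of coherent states stated in \cite[Lemma 2]{anderson} does not hold for codes that use time sharing, when $\bar n_T>0$ and the two budgets vanish in a fixed ratio (Lemma~\ref{lem:low}).

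Section~\ref{sec:prelim} defines the channel and collects the tools. Section~\ref{sec:main} proves the capacity theorem and examines the threshold, and Section~\ref{sec:disc} discusses what remains open. Two technical proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Thermal-Noise Bosonic MAC}

Alice and Bob control modes $\hat a$ and $\hat b$, and Charlie receives
\begin{align}
\hat c=\sqrt{\eta_1\eta_2}\,\hat a+\sqrt{(1-\eta_1)\eta_2}\,\hat b+\sqrt{1-\eta_2}\,\hat e, \label{eq:channel}
\end{align}
where $0<\eta_1,\eta_2<1$ and $\hat e$ is thermal with mean photon number $\bar n_T\ge0$. With $K$ transmitters the relation is $\hat c=\sum_{k=1}^K\sqrt{\tau_k}\,\hat a_k+\sqrt{1-\eta_2}\,\hat e$, where $\tau_k>0$ and $\sum_k\tau_k=\eta_2$.

In a code of length $n$, the messages are independent and uniform. Transmitter $k$ maps its message to an arbitrary $n$-mode state, with total mean photon number at most $n\bar n_k$ on average over the message. There is no feedback or shared entanglement. Charlie may use any joint measurement. The capacity region is the closure of the set of rate tuples attainable with vanishing average error probability. For a set $J$ of users, let $E_J=\sum_{k\in J}\tau_k\bar n_k$. For two users we write $E_A=\eta_1\eta_2\bar n_A$ and $E_B=(1-\eta_1)\eta_2\bar n_B$. Logarithms are natural, and
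\begin{align*}
g(x)=(1+x)\log(1+x)-x\log x,\qquad C(x,N)=g(x+N)-g(N).
\end{align*}

All maps below act on $n$ modes. Let $\cL_t$ be pure loss with transmissivity $t$, and let $\cA$ be the quantum-limited amplifier with gain $N+1$, where $N=(1-\eta_2)\bar n_T$. Let $\rho\boxplus\sigma$ be the state of $\sqrt{\eta_1}\hat a+\sqrt{1-\eta_1}\hat b$ for input $\rho\otimes\sigma$. Then \eqref{eq:channel} has output
\begin{align}
\Phi(\rho,\sigma)=\cA\cL_\kappa(\rho\boxplus\sigma)=\cA(\cL_\kappa\rho\boxplus\cL_\kappa\sigma),\qquad \kappa=\frac{\eta_2}{N+1}\in(0,1). \label{eq:decomp}
\end{align}
In this notation \eqref{eq:threshold} reads $E_*+N=9(N+1)/(1-\kappa)$.

We regard $\hat a=(\hat a_1,\dots,\hat a_n)$ as a vector. We write $\hat n$ for the total photon number, $\|\hat a-u\|^2=\sum_i(\hat a_i-u_i)^\dagger(\hat a_i-u_i)$ for $u\in\mathbb C^n$, and $\var(\rho)=\tr\rho\hat n-|\tr\rho\hat a|^2$. The von Neumann and differential entropies are $S$ and $h$.

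\subsection{Coherent-State Codes and Entropy Bounds}

Besides strong subadditivity and data processing, we use the following known facts.

\emph{Coherent-state region} \cite[Eq.~(12)]{yen}, \cite[Eq.~(18)]{shi}, based on \cite{winterMAC}. Coherent states with Gaussian modulation and joint detection achieve all nonnegative rates with
\begin{align}
\sum_{k\in J}R_k\le C(E_J,N)\quad\text{for every }J\subseteq\{1,\dots,K\}. \label{eq:coh}
\end{align}

\emph{Minimum output entropy} \cite{ggch,ghg}. Every $n$-mode state $\rho$ of finite energy satisfies
\begin{align}
S(\cA\rho)\ge ng(N). \label{eq:moe}
\end{align}

\emph{Gibbs bound.} For $M>0$, $u\in\mathbb C^n$ and $\beta=\log(1+1/M)$, comparison with a displaced thermal state gives
\begin{align}
S(\gamma)\le n\log(1+M)+\beta\tr\big[\gamma\|\hat c-u\|^2\big]. \label{eq:gibbs}
\end{align}
Note that $\log(1+M)+\beta M=g(M)$.

\emph{Continuity} \cite{winterCont}. For fixed $n$, the entropy is trace-norm continuous on any set of states with bounded mean photon number. We may therefore work mainly in the compact set $\cS_L$ of states supported on total photon number at most $L$.

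\subsection{Heterodyne Taps}

A \emph{$t$-tap} of $\rho\in\cS_L$ diverts a fraction $t$ of every mode with a beamsplitter and heterodynes it. Its outcome $Y\in\mathbb C^n$ has density $p_t(y)=\pi^{-n}\langle y|\cL_t\rho|y\rangle$. For $0<t<1$ its Kraus operators are
\begin{align}
T_y=\pi^{-n/2}e^{-|y|^2/2}(1-t)^{\hat n/2}e^{\sqrt t\,\bar y\cdot\hat a}, \label{eq:kraus}
\end{align}
as one checks on coherent states. These are invertible on the space of at most $L$ photons. Hence $p_t>0$, and the remaining light is in the state $\rho_y=T_y\rho T_y^\dagger/p_t(y)\in\cS_L$, with $\E\rho_Y=\cL_{1-t}\rho$. Define
\begin{align*}
m_\rho(y)=\frac{\tr\rho_y\hat a}{\sqrt{1-t}},\qquad v_\rho(t)=\tr\rho\hat n-\E|m_\rho(Y)|^2 .
\end{align*}
These play the roles of a conditional mean and a minimum mean-square error. The function $m_\rho$ is bounded, since $|m_\rho|^2\le L/(1-t)$. Differentiating \eqref{eq:kraus} and using $\hat aT_y=\sqrt{1-t}\,T_y\hat a$ gives Tweedie's formula
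\begin{align}
\sqrt t\,m_\rho(y)=y+\partial_{\bar y}\log p_t(y). \label{eq:tweedie}
\end{align}
If a bounded random vector $U$ is generated from $Y$, we define its \emph{distortion} as
\begin{align}
d_\rho(U)&=\E\tr\Big[\rho_Y\big\|\hat a/\sqrt{1-t}-U\big\|^2\Big]\notag\\
&=\tr\rho\hat n-2\,\mathrm{Re}\,\E[\bar U\cdot m_\rho(Y)]+\E|U|^2
=v_\rho(t)+\E|U-m_\rho(Y)|^2. \label{eq:dist}
\end{align}
The choice $U=m_\rho(Y)$ shows that $v_\rho(t)\ge0$.

Finally, the excess von Neumann and Wehrl entropies over their vacuum values are
\begin{align*}
\cH_\rho(t)=S(\cA\cL_t\rho)-ng(N),\qquad \cW_\rho(t)=h(p_t)-n\log(\pi e).
\end{align*}

\begin{lemma}\label{lem:basic}
The functions $\cH_\rho(t)$ and $\cW_\rho(t)$ are continuous on $\cS_L\times[0,1]$. They are nonnegative, concave in $t$, and zero at $t=0$. For $0<t<1$ we have $\cW_\rho'(t)=v_\rho(t)$, so $v_\rho$ is nonincreasing. If $Y$ is an $s$-tap, $s+t\le1$, and $\sC$ is the amplifier output for a disjoint fraction $t$ of the input, then
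\begin{align}
\E\,\cW_{\rho_Y}\Big(\frac t{1-s}\Big)=\cW_\rho(s+t)-\cW_\rho(s),\qquad
\E\,\cH_{\rho_Y}\Big(\frac t{1-s}\Big)=\cH_\rho(t)-I(Y;\sC). \label{eq:chain}
\end{align}
\end{lemma}

The proof is in Appendix~\ref{app:basic}. The derivative formula is a form of the relation between mutual information and mean-square error in \cite{gsv}. Concavity of the entropy under pure loss was shown in \cite{lupu}.

\section{Capacity Region of the Thermal-Noise Lossy Bosonic MAC}\label{sec:main}

\subsection{Capacity Above the Threshold}

\begin{theorem}\label{thm:main}
Let $K\ge2$, $0<\eta_2<1$ and $\bar n_T\ge0$, and let $E_*$ be given by \eqref{eq:threshold}. Every achievable rate tuple satisfies
\begin{align}
\sum_{k\in J}R_k\le C\big(\max\{E_J,E_*\},N\big)\quad\text{for every nonempty }J. \label{eq:outer}
\end{align}
Thus, if $E_J\ge E_*$, the largest achievable value of $\sum_{k\in J}R_k$ is $C(E_J,N)$, whatever the photon budgets of the other users. If $\tau_k\bar n_k\ge E_*$ for all $k$, the capacity region is \eqref{eq:coh}. In particular, for two users with $E_A,E_B\ge E_*$ it is the pentagon
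\begin{align*}
0\le R_A\le C(E_A,N),\qquad 0\le R_B\le C(E_B,N),\qquad R_A+R_B\le C(E_A+E_B,N).
\end{align*}
\end{theorem}

For example, $E_*=18$ when $\eta_2=1/2$ and $\bar n_T=0$. For fixed $\eta_2$ and $\bar n_T\to\infty$, the required signal-to-noise ratio $E_*/N$ tends to $8$. The parameters of \cite[Fig.~3]{anderson} give $E_*=54.35$ and $E_B=675$, so Bob's coherent-state rate in that figure is his capacity.

The usual converse maximizes the entropy of the average output and minimizes the entropy of each codeword's output separately. This fails here because Bob's state enters both terms. We show instead that whatever Bob's state adds to the first term, it also adds to the second.

\subsection{Localizing a State with Its Lost Light}

We first bound the excess output entropy from below by the excess Wehrl entropy.

\begin{lemma}\label{lem:wehrl}
Let $\rho\in\cS_L$ and $N\ge0$. Then $\cH_\rho(t)\ge\cW_\rho(t)$ for $0\le t\le1/2$. Moreover,
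\begin{align}
\cH_\rho(t)\ge(1-t)\cW_\rho(t)\qquad\text{for }0\le t\le1. \label{eq:wehrl}
\end{align}
\end{lemma}
\begin{IEEEproof}
The first statement is proved in Appendix~\ref{app:wehrl}, and it gives \eqref{eq:wehrl} for $t\le1/2$. For $t>1/2$, concavity and nonnegativity give
\begin{align*}
\cH_\rho(t)\ge2(1-t)\cH_\rho(1/2)\ge2(1-t)\cW_\rho(1/2)\ge(1-t)\cW_\rho(t).
\end{align*}
\end{IEEEproof}

The known comparison of the two entropies for arbitrary states \cite{depalma} goes in the opposite direction. Lemma~\ref{lem:wehrl} relies on the loss.

Next we show that $\cH$ pays for both the rate and the distortion of a description of the state. Localization by a noisy Gaussian observation is an idea of Eldan \cite{eldan}, put in information-theoretic form in \cite{elalaoui}. Our use of it was suggested by the stability theory of the logarithmic Sobolev inequality \cite{els}. The exponential test channel below is the standard one of rate-distortion theory \cite{blahut}, and its choice was guided by the bounds on mixture entropy in \cite{kolchinsky}.

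\begin{lemma}\label{lem:quant}
Let $\lambda=\kappa(1-\kappa)/9$ and $s=8\lambda$. Let $Y$ be an $s$-tap of $\omega\in\cS_L$. There is a bounded random vector $U$, generated from $Y$, such that
\begin{align}
I(Y;U)+\lambda\,d_\omega(U)\le\cH_\omega(\kappa). \label{eq:quant}
\end{align}
\end{lemma}
\begin{IEEEproof}
Note that $s<\min\{\kappa,1-\kappa\}$. Write $v=v_\omega$, and let $m$ be the conditional mean for the $s$-tap. Let $Y'$ be a $\kappa$-tap of a disjoint part of the same light. Let $U_0$ be the conditional mean computed from $Y'$, and let $\mu$ be its law, which has bounded support. Given $Y'$, the vector $Y$ is an $s/(1-\kappa)$-tap of $\omega_{Y'}$. Heterodyne detection adds one unit of noise per mode, so \eqref{eq:dist} gives
\begin{align}
\E|Y-\sqrt s\,U_0|^2=n+s\,v(\kappa). \label{eq:U0}
\end{align}

\emph{Step 1: the description.} Given $Y=y$, draw $U$ from
\begin{align}
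\mu_y(du)=Z(y)^{-1}e^{-|y-\sqrt s\,u|^2/4}\mu(du), \label{eq:kernel}
\end{align}
where $Z(y)$ is the normalization. Among probability measures $\nu$, the measure $\mu_y$ minimizes $D(\nu\|\mu)+\frac14\int|y-\sqrt s\,u|^2\nu(du)$. Compare it with the law of $U_0$ given $Y=y$, and average over $y$. Since $I(Y;U)\le\E D(\mu_Y\|\mu)$ and $I(Y;U_0)\le I(Y;Y')$, we obtain from \eqref{eq:U0}
\begin{align}
I(Y;U)+\tfrac14\E|Y-\sqrt s\,U|^2\le I(Y;Y')+\tfrac n4+2\lambda v(\kappa). \label{eq:step1}
\end{align}

\emph{Step 2: its distortion.} Let $\Gamma=\E\big|U-\E[U|Y]\big|^2$. Differentiating \eqref{eq:kernel} gives
\begin{align*}
\sum_i\partial_{\bar y_i}\E[\bar U_i|Y=y]=\tfrac{\sqrt s}4\,\E\Big[\big|U-\E[U|Y]\big|^2\,\Big|\,Y=y\Big].
\end{align*}
By \eqref{eq:tweedie} and integration by parts, $\E[\bar U\cdot Y]=\sqrt s\,\E[\bar U\cdot m(Y)]+\sqrt s\,\Gamma/4$. There is no boundary term, because $U$ is bounded and $p_s$ has Gaussian decay. With $\E|Y|^2=n+s\tr\omega\hat n$ and \eqref{eq:dist}, this yields
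\begin{align*}
\E|Y-\sqrt s\,U|^2=n+s\,d_\omega(U)-\tfrac s2\Gamma .
\end{align*}
Also $\Gamma\le\E|U-m(Y)|^2=d_\omega(U)-v(s)$. Hence $\frac14\E|Y-\sqrt s\,U|^2\ge\frac n4+\lambda d_\omega(U)+\lambda v(s)$. Inserting this into \eqref{eq:step1} and using $v(s)\ge v(\kappa)$ gives
\begin{align}
I(Y;U)+\lambda d_\omega(U)\le I(Y;Y')+\lambda v(\kappa). \label{eq:step2}
\end{align}

\emph{Step 3: comparison with the output entropy.} Now amplify the fraction $\kappa$ instead of measuring it, and call the output $\sC$. For every input state, heterodyning the amplifier output gives the same distribution as heterodyning its input and multiplying by $\sqrt{N+1}$. Thus $I(Y;\sC)\ge I(Y;Y')$. Put $\kappa'=\kappa/(1-s)$. By \eqref{eq:chain} and Lemma~\ref{lem:wehrl},
\begin{align*}
\cH_\omega(\kappa)-I(Y;Y')&\ge\E\,\cH_{\omega_Y}(\kappa')\ge(1-\kappa')\,\E\,\cW_{\omega_Y}(\kappa')=(1-\kappa')\int_s^{s+\kappa}v(t)\,dt\\
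&\ge(1-s-\kappa)(\kappa-s)\,v(\kappa).
\end{align*}
The last step uses $1-\kappa'\ge1-s-\kappa$, $v\ge0$, and $v\ge v(\kappa)$ on $[s,\kappa]$. Finally,
\begin{align*}
(1-s-\kappa)(\kappa-s)=\kappa(1-\kappa)-s+s^2=\lambda+s^2\ge\lambda .
\end{align*}
Together with \eqref{eq:step2}, this proves \eqref{eq:quant}.
\end{IEEEproof}

\subsection{Individual Rate Outer Bounds}

The next lemma contains the converse. No relation between $\rho$ and $\bar\rho$ is assumed, and the bound does not depend on the energy of $\sigma$.

\begin{lemma}\label{lem:increment}
Let $x\ge E_*$. Let $\rho,\bar\rho,\sigma$ be $n$-mode states of finite energy with $\eta_1\eta_2\var(\bar\rho)\le nx$. Then
\begin{align}
S(\Phi(\bar\rho,\sigma))-S(\Phi(\rho,\sigma))\le nC(x,N). \label{eq:increment}
\end{align}
\end{lemma}
\begin{IEEEproof}
Displacing an input does not change the output entropy, so we take $\tr\bar\rho\hat a=0$. We may also take $\rho,\sigma\in\cS_L$. Indeed, their normalized photon-number truncations converge in trace norm with bounded energy, so both entropies in \eqref{eq:increment} converge. Let $\omega=\rho\boxplus\sigma\in\cS_{2L}$, and let $s,\lambda$ be as in Lemma~\ref{lem:quant}.

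\emph{Step 1: a description of Bob's state.} Let $Y_A$ and $Y_B$ be independent $s$-taps of $\rho$ and $\sigma$. Then $Y=\sqrt{\eta_1}Y_A+\sqrt{1-\eta_1}Y_B$ has the law of an $s$-tap of $\omega$. Generate $U$ from $Y$ by Lemma~\ref{lem:quant}, and set
\begin{align*}
U'=U-\sqrt{\eta_1}\,m_\rho(Y_A),\qquad m_{AB}=\sqrt{\eta_1}\,m_\rho(Y_A)+\sqrt{1-\eta_1}\,m_\sigma(Y_B).
\end{align*}
Independence of $Y_A$ and $Y_B$ gives
\begin{align}
I(Y_B;U')\le I(Y_B;U|Y_A)\le I(Y_A,Y_B;U)=I(Y;U). \label{eq:rate}
\end{align}

The score $\partial_{\bar y}\log p_s$ of $Y$ is the conditional expectation, given $Y$, of $\sqrt{\eta_1}$ times the score of $Y_A$ plus $\sqrt{1-\eta_1}$ times that of $Y_B$. This is the identity of \cite{blachman}, and it follows by integrating by parts against a test function of $Y$. By \eqref{eq:tweedie}, it says that $m_\omega(Y)=\E[m_{AB}|Y]$. Since the inputs are independent and $\E m_\rho(Y_A)=\tr\rho\hat a$, and likewise for $\sigma$, we also have
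\begin{align*}
\tr\omega\hat n=\E|m_{AB}|^2+\eta_1v_\rho(s)+(1-\eta_1)v_\sigma(s).
\end{align*}
The vector $U$ depends on $(Y_A,Y_B)$ only through $Y$. Therefore \eqref{eq:dist} gives
\begin{align}
d_\omega(U)&=\eta_1v_\rho(s)+(1-\eta_1)v_\sigma(s)+\E|U-m_{AB}|^2\notag\\
&\ge(1-\eta_1)v_\sigma(s)+\E\big|U'-\sqrt{1-\eta_1}\,m_\sigma(Y_B)\big|^2. \label{eq:transfer}
\end{align}

\emph{Step 2: the output for $\bar\rho$.} Since $s+\kappa<1$, the tap on $\sigma$ can be taken from the light lost in \eqref{eq:decomp}. That is,
\begin{align*}
\Phi(\bar\rho,\sigma)=\E\,\gamma_{Y_B},\qquad \gamma_y=\cA\big(\cL_\kappa\bar\rho\boxplus\cL_{\kappa/(1-s)}\sigma_y\big).
\end{align*}
Here $Y_A$ is only auxiliary randomness, and it has no connection with $\bar\rho$. Because $\bar\rho$ has zero mean,
\begin{align*}
\tr\big[\gamma_y\|\hat c-\sqrt{\eta_2}\,u\|^2\big]=nN+\eta_1\eta_2\var(\bar\rho)+\eta_2\tr\bigg[\sigma_y\Big\|\sqrt{\tfrac{1-\eta_1}{1-s}}\,\hat b-u\Big\|^2\bigg].
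\end{align*}
Set $y=Y_B$ and $u=U'$, and average. The last trace becomes the right side of \eqref{eq:transfer}. With $M=N+x$, we get
\begin{align}
\E\tr\big[\gamma_{Y_B}\|\hat c-\sqrt{\eta_2}\,U'\|^2\big]\le nM+\eta_2d_\omega(U). \label{eq:energy}
\end{align}

Let $\sC$ be a system prepared in the state $\gamma_{Y_B}$. Data processing and \eqref{eq:rate} give $I(U';\sC)\le I(U';Y_B)\le I(Y;U)$. Apply \eqref{eq:gibbs} to the state of $\sC$ given each value of $U'$, and use \eqref{eq:energy}:
\begin{align*}
S(\Phi(\bar\rho,\sigma))=I(U';\sC)+S(\sC|U')\le ng(M)+I(Y;U)+\beta\eta_2\,d_\omega(U).
\end{align*}
Since $x\ge E_*$,
\begin{align*}
\beta\eta_2\le\frac{\eta_2}{M}\le\frac{\eta_2(1-\kappa)}{9(N+1)}=\lambda .
\end{align*}
Lemma~\ref{lem:quant} now gives $S(\Phi(\bar\rho,\sigma))\le ng(M)+\cH_\omega(\kappa)$. As $\cH_\omega(\kappa)=S(\Phi(\rho,\sigma))-ng(N)$, this is \eqref{eq:increment}.
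\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Fix a code and a nonempty proper subset $J$ of users. Put $\eta_1=\sum_{k\in J}\tau_k/\eta_2$, and merge the users into the two modes
\begin{align*}
\hat a=\sum_{k\in J}\sqrt{\frac{\tau_k}{\eta_1\eta_2}}\,\hat a_k,\qquad \hat b=\sum_{k\notin J}\sqrt{\frac{\tau_k}{(1-\eta_1)\eta_2}}\,\hat a_k .
\end{align*}
The channel then has the form \eqref{eq:channel}. Let $\rho_i$ and $\sigma_j$ be the states of these modes for the message tuples $i$ of $J$ and $j$ of its complement. Let $\bar\rho$ be the average of the $\rho_i$. The users' average states form a product, so their variances add, and $\eta_1\eta_2\var(\bar\rho)\le nE_J$. If the average error probability is $P_e$, Fano's inequality and the Holevo bound give
\begin{align*}
(1-P_e)\,n\sum_{k\in J}R_k-\log2\le\E_{i,j}\big[S(\Phi(\bar\rho,\sigma_j))-S(\Phi(\rho_i,\sigma_j))\big].
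\end{align*}
By Lemma~\ref{lem:increment}, each difference is at most $nC(\max\{E_J,E_*\},N)$. Dividing by $n$ and letting $n\to\infty$ and $P_e\to0$ proves \eqref{eq:outer}.

If $J$ contains all users, \eqref{eq:gibbs} bounds the entropy of the average output by $ng(N+E_J)$, and \eqref{eq:moe} bounds each conditional entropy from below by $ng(N)$. This gives the known sum-rate bound $C(E_J,N)$. The remaining statements follow from the achievability of \eqref{eq:coh}.
\end{IEEEproof}

\subsection{Asymptotics of Photon-Number Constraints}

Theorem~\ref{thm:main} fixes the additive constants at high power. As $\bar n_A\to\infty$, the outer bound $C(\eta_2\bar n_A,N)$ of \cite{shi,anderson} exceeds Alice's capacity by $\log(1/\eta_1)+o(1)$. The coherent-state heterodyne rate $\log(1+E_A/(N+1))$ falls short of it by $1-N\log(1+1/N)+o(1)$, where the constant is positive and is read as $1$ at $N=0$.

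We now show that some threshold is needed. Both arguments use displaced squeezed states, whose rates are given in \cite{hsh} and \cite[Sec.~III]{yen}. We normalize the vacuum quadrature variance to $1/2$. A squeezed vacuum with $z$ photons has variances $\frac12+z\pm\sqrt{z(z+1)}$, and a Gaussian state with principal variances $V_\pm$ has entropy $g(\sqrt{V_+V_-}-\frac12)$.

\begin{lemma}\label{lem:lossless}
Fix $\eta_1\in(0,1)$ and $\bar n_T\ge0$. There is $c>0$ such that, for all $\eta_2<1$ sufficiently close to $1$, a rate $R_A>C(E_A,N)$ is achievable with $\bar n_A=\bar n_B=c/(1-\eta_2)$.
\end{lemma}
\begin{IEEEproof}
Let both users squeeze the same quadrature with $z=\eta_1\bar n_A/3$ photons, and let Bob send no message. The output variances for a fixed codeword are $V_\pm=N+\frac12+\eta_2(z\pm\sqrt{z(z+1)})$, so
\begin{align*}
V_+V_-=(N+\tfrac12)^2+\eta_2(1-\eta_2)(2\bar n_T+1)z .
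\end{align*}
Alice spends her other $\bar n_A-z$ photons on Gaussian displacements. These add a total of $2\eta_1\eta_2(\bar n_A-z)\ge4\eta_2z$ to the two variances. Once $z\ge1/3$, this is at least $V_+-V_-$, so she can make the average output thermal. Her rate is then
\begin{align*}
g\big(N+E_A+(1-\eta_1)E_A/3\big)-g\big(\sqrt{V_+V_-}-\tfrac12\big).
\end{align*}
As $\eta_2\to1$, this rate minus $C(E_A,N)$ tends to
\begin{align*}
\log\Big(1+\frac{1-\eta_1}3\Big)-g\bigg(\sqrt{\frac14+\frac{c\,\eta_1(2\bar n_T+1)}3}-\frac12\bigg),
\end{align*}
which is positive for small $c$.
\end{IEEEproof}

Since $E_*\sim9/[(1+\bar n_T)(1-\eta_2)]$ as $\eta_2\to1$, the threshold in Theorem~\ref{thm:main} has the optimal order in this limit.

\begin{lemma}\label{lem:low}
Fix $\eta_1,\eta_2\in(0,1)$ and $\bar n_T,a,b>0$. There is $c>0$ such that, for all sufficiently small $\epsilon>0$, the rate $R_A=(1+c)\,C(E_A,N)$ is achievable with $\bar n_A=a\epsilon$ and $\bar n_B=b\epsilon$.
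\end{lemma}
\begin{IEEEproof}
Let $\tau_A=\eta_1\eta_2$ and $\tau_B=(1-\eta_1)\eta_2$. Suppose Bob sends squeezed vacuum with $z=bt$ photons, while Alice sends coherent states with $at$ photons, modulated along the squeezed quadrature. With $V_\pm=N+\frac12+\tau_B(z\pm\sqrt{z(z+1)})$, her rate is
\begin{align*}
R(t)=g\Big(\sqrt{V_+(V_-+2\tau_Aat)}-\tfrac12\Big)-g\Big(\sqrt{V_+V_-}-\tfrac12\Big).
\end{align*}
As $t\to0$, both arguments are $N+O(t)$, and they differ by $\tau_Aat\sqrt{V_+/V_-}+O(t^2)$. Since $N>0$,
\begin{align*}
R(t)=\tau_Aat\,g'(N)\Big(1+\frac{\tau_B\sqrt{bt}}{N+1/2}+O(t)\Big).
\end{align*}
Fix $t$ so small that $R(t)=(1+c)\tau_Aat\,g'(N)$ with $c>0$. For $\epsilon\le t$, use this scheme in a fraction $\epsilon/t$ of the modes and send vacuum in the rest. Both budgets are met. The rate is $(1+c)E_Ag'(N)$, which is at least $(1+c)C(E_A,N)$ by concavity of $g$.
\end{IEEEproof}

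The low-power comparison in \cite[Lemma 2]{anderson} uses the same Gaussian ensemble in every mode, so the squeezing vanishes with the budget. Lemma~\ref{lem:low} shows that its conclusion does not carry over to the capacity region.

\section{Discussion and Conclusion}\label{sec:disc}

With nonzero loss and every user above the threshold \eqref{eq:threshold}, laser light and a joint detection receiver achieve the entire capacity region. Neither squeezing, non-Gaussian states, nor entanglement across channel uses can enlarge it. In particular, no encoding reaches the earlier individual-rate outer bound in this regime, which answers a question raised in \cite{anderson} there. Because Lemma~\ref{lem:increment} is uniform in $\sigma$, it also shows that for $E_A\ge E_*$ the classical capacity of \eqref{eq:channel} with Bob as a passive helper is $C(E_A,N)$, for any finite helper energy.

We have not determined the region below the threshold, nor that of the lossless combiner $\eta_2=1$. We do not claim that the constant $9$ is optimal, or that the threshold must grow with $N$. Lemma~\ref{lem:low} shows that the low-power region, which is the one relevant to covert communication, is larger than the coherent-state region at first order. Whether time-shared squeezed states are optimal there is a natural next question.

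\appendix

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

Continuity of $\cH$ follows from the energy bound. The density $p_t$ is $e^{-|y|^2}$ times a polynomial of bounded degree whose coefficients are continuous in $(\rho,t)$. Hence $\cW$ is continuous by dominated convergence. Both functions vanish at $t=0$, and $\cH\ge0$ by \eqref{eq:moe}.

Split off disjoint fractions $t_1,\dots,t_j$ of the input, and put $t=\sum_it_i$. A passive unitary on these $j$ ports turns them into one port with fraction $t$ and $j-1$ vacuum ports. This unitary commutes with applying $\cA$ to every port, and it acts on heterodyne outcomes as a rotation. The joint entropy of the ports is therefore $\cH_\rho(t)+jng(N)$ after amplification, and $\cW_\rho(t)+jn\log(\pi e)$ after heterodyne detection. The case $j=2$ and the chain rule give the first identity in \eqref{eq:chain}. The second is the definition of $I(Y;\sC)$. Strong subadditivity for the fractions $(\epsilon,t,\epsilon)$ gives $2f(t+\epsilon)\ge f(t)+f(t+2\epsilon)$ for $f=\cH_\rho$ and $f=\cW_\rho$. With continuity, this proves concavity.

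If $Y$ is a $t$-tap, then $Y/\sqrt t$ has the law of a $1$-tap plus independent circular Gaussian noise of variance $1/t-1$ per mode. De Bruijn's identity gives $\cW_\rho'(t)=(n-F)/t$, where $F=\E|\partial_{\bar y}\log p_t(Y)|^2$. On the other hand, \eqref{eq:tweedie} and integration by parts give
\begin{align*}
t\,\E|m_\rho(Y)|^2=\E|Y|^2-2n+F=t\tr\rho\hat n-n+F.
\end{align*}
Thus $\cW_\rho'=v_\rho\ge0$, which also shows that $\cW_\rho\ge0$. \hfill\IEEEQED

\subsection{Proof of Lemma~\ref{lem:wehrl} for $t\le1/2$}\label{app:wehrl}

By continuity of the entropy we may assume $N>0$. Put $q=N/(N+1)$ and $\Delta_\rho=\cH_\rho-\cW_\rho$. Fix $\rho\in\cS_L$ and $k\in(0,1/2]$. Let $Y$ be an $\epsilon$-tap and let $k_\epsilon=(k-\epsilon)/(1-\epsilon)$. We will show that
\begin{align}
\E\,\Delta_{\rho_Y}(k_\epsilon)\le\Delta_\rho(k)+o(\epsilon)\qquad(\epsilon\downarrow0). \label{eq:local}
\end{align}

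This suffices. For $\zeta>0$, minimize $\Delta_\rho(k)+\zeta k$ over the compact set $\cS_L\times[0,1/2]$. If a minimizer had $k>0$, then \eqref{eq:local} and $k_\epsilon\le k-\epsilon/2$ would give a smaller value at some $(\rho_y,k_\epsilon)$. So the minimum is attained at $k=0$ and equals zero. Letting $\zeta\to0$ gives $\Delta\ge0$.

To prove \eqref{eq:local}, write $\gamma_t=\cA\cL_t\rho$, $\gamma=\gamma_k$ and $P=\tr\rho\hat n$. Let $\sC$ be the amplifier output for a fraction $k-\epsilon$ disjoint from the tap. By \eqref{eq:chain},
\begin{align}
\E\,\Delta_{\rho_Y}(k_\epsilon)-\Delta_\rho(k)=\big[S(\gamma_{k-\epsilon})-S(\gamma)\big]+\big[\cW_\rho(\epsilon)-I(Y;\sC)\big]. \label{eq:brackets}
\end{align}

Take an eigenvector of $\rho$ with nonzero eigenvalue, and let $L'$ be its largest photon number. The loss of exactly $L'$ photons has positive probability and leaves the vacuum. Hence $\cL_k\rho$ dominates a positive multiple of the vacuum, and $\gamma$ dominates a positive multiple of a thermal state. Thus $\gamma=\sum_jp_j|j\rangle\langle j|$ with all $p_j>0$. By operator monotonicity of the logarithm, $\Lambda=-\log\gamma$ satisfies
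\begin{align}
0\le\Lambda\le c_1(1+\hat n) \label{eq:logbound}
\end{align}
as quadratic forms, for some finite $c_1$. Define
\begin{align*}
X_i=\cA\cL_k(\hat a_i\rho),\qquad x_{jl}=\sum_{i=1}^n|\langle j|X_i|l\rangle|^2,\qquad
Q(u)=\sum_{j,l}\frac{x_{jl}}{p_l+up_j},\qquad \delta(u)=\frac P{1+u}-Q(u).
\end{align*}
The sums $Q(u)$ are the elementary quadratic forms from which monotone metrics are built \cite{petz}. We use the following identity for $\theta=q$ and $\theta=1$, with the left side read by continuity when its denominator vanishes:
\begin{align}
\frac{\log p_l-\log(\theta p_j)}{p_l-\theta p_j}=\int_0^\infty\frac{du}{(\theta+u)(p_l+up_j)}. \label{eq:integral}
\end{align}

\subsubsection{Two copies of the output}
We claim that
\begin{align}
Q(u)+Q(1/u)\le P\qquad(u>0). \label{eq:monogamy}
\end{align}
Since $k\le1/2$, we can split off two disjoint fractions $k$ and amplify both. Let $V$ be an isometry implementing this, and let $\psi$ purify $\rho$. Put $\Psi=V\psi$ and $\xi_i=V\hat a_i\psi$, so that $\sum_i\|\xi_i\|^2=P$.

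Fix $i$ and a cutoff $\ell$. Let $O$ act on the first output and $O'$ on the second, with matrix entries
\begin{align*}
O_{jl}=\frac{\langle j|X_i|l\rangle}{p_l+up_j},\qquad O'_{jl}=\frac{\langle j|X_i|l\rangle}{p_l+p_j/u}\qquad(j,l\le\ell),
\end{align*}
and all other entries zero. Let $Q_{i,\ell}(u)=\sum_{j,l\le\ell}|\langle j|X_i|l\rangle|^2/(p_l+up_j)$. Then
\begin{align*}
\langle O\Psi,\xi_i\rangle=\tr O^\dagger X_i=Q_{i,\ell}(u)=\|O\Psi\|^2+u\|O^\dagger\Psi\|^2,
\end{align*}
and the same holds for $O'$ with $1/u$ in place of $u$. The two operators act on different systems, so
\begin{align*}
2\,\mathrm{Re}\langle O\Psi,O'\Psi\rangle=2\,\mathrm{Re}\langle O'^\dagger\Psi,O^\dagger\Psi\rangle\le u\|O^\dagger\Psi\|^2+u^{-1}\|O'^\dagger\Psi\|^2 .
\end{align*}
Expanding $\|\xi_i-O\Psi-O'\Psi\|^2\ge0$ gives $Q_{i,\ell}(u)+Q_{i,\ell}(1/u)\le\|\xi_i\|^2$. Summing over $i$ and letting $\ell\to\infty$ proves \eqref{eq:monogamy}. Letting $u\downarrow0$ also gives $\sum_{j,l}x_{jl}/p_l\le P$.

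Inequality \eqref{eq:monogamy} says that $\delta(u)+\delta(1/u)\ge0$. For $u\le1$ and $z>0$,
\begin{align*}
\frac1{1+uz}-\frac u{u+z}=\frac{z(1-u^2)}{(1+uz)(u+z)}\le\frac{1-u}{1+u},
\end{align*}
because $(1+uz)(u+z)\ge z(1+u)^2$. Set $z=p_j/p_l$ and sum with weights $x_{jl}/p_l$. This gives $Q(u)-Q(1/u)\le P(1-u)/(1+u)$, that is, $\delta(u)\ge\delta(1/u)$. Hence $\delta(u)\ge|\delta(1/u)|$ for $u\le1$. Since $q+u\le1+qu$ on this range,
\begin{align}
\int_0^\infty\frac{\delta(u)\,du}{(q+u)(1+u)}=\int_0^1\Big[\frac{\delta(u)}{q+u}+\frac{\delta(1/u)}{1+qu}\Big]\frac{du}{1+u}\ge0. \label{eq:sign}
\end{align}
The integrals converge absolutely because $|\delta|\le P$.

\subsubsection{The first bracket in \eqref{eq:brackets}}
The state $\gamma_t$ is a finite linear combination of fixed states with finite photon-number moments of all orders, and the coefficients are smooth in $t\in(0,1)$. By \eqref{eq:logbound}, $\tr\gamma_t\Lambda$ is therefore finite and smooth. Nonnegativity of relative entropy gives $S(\gamma_t)\le\tr\gamma_t\Lambda$, with equality at $t=k$. Thus
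\begin{align*}
S(\gamma_{k-\epsilon})-S(\gamma)\le-\epsilon\tr\dot\gamma\Lambda+O(\epsilon^2),
\end{align*}
where $\dot\gamma$ is the derivative at $t=k$.

Lowering $t$ is the same as attenuating $\gamma_t$ in a thermal bath with $N$ photons. With $\mathcal D[\hat c]\gamma=\hat c\gamma\hat c^\dagger-\frac12\{\hat c^\dagger\hat c,\gamma\}$, the master equation is
\begin{align*}
-k\dot\gamma=\sum_i\big((N+1)\mathcal D[\hat c_i]+N\mathcal D[\hat c_i^\dagger]\big)\gamma .
\end{align*}
Put $w_{jl}=\sum_i|\langle j|\hat c_i|l\rangle|^2$ and $r_{jl}=(N+1)(p_l-qp_j)$. Evaluating in the eigenbasis gives
\begin{align}
k\tr\dot\gamma\Lambda=\sum_{j,l}w_{jl}r_{jl}\log\frac{p_j}{p_l},\qquad \sum_{j,l}w_{jl}r_{jl}=\tr\gamma\hat n-nN=k(N+1)P. \label{eq:deriv}
\end{align}
These sums converge absolutely. Indeed, their terms are controlled by $\tr\hat c_i\gamma\hat c_i^\dagger\Lambda$, by $\tr\hat c_i^\dagger\gamma\hat c_i\Lambda$, and by $\sum_jp_j\langle j|1+\Lambda|j\rangle\langle j|n+\hat n|j\rangle$. All of these are finite by \eqref{eq:logbound} and $\tr\gamma\hat n^2<\infty$.

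Next we have
\begin{align*}
\sqrt{k(N+1)}\,X_i=(N+1)\hat c_i\gamma-N\gamma\hat c_i .
\end{align*}
For a coherent input this is the displaced form of $\hat c_i\vartheta=q\vartheta\hat c_i$, where $\vartheta$ is thermal with $N$ photons per mode. Both sides are linear in $\rho$, so comparing Taylor coefficients in the coherent amplitude and its conjugate extends the identity to $\cS_L$. It implies $k(N+1)x_{jl}=w_{jl}r_{jl}^2$.

In \eqref{eq:deriv}, write $\log(p_j/p_l)=\log(1/q)-\log(p_l/(qp_j))$. Using \eqref{eq:integral} and $\int_0^\infty[(q+u)(1+u)]^{-1}du=(N+1)\log(1/q)$, we find
\begin{align*}
\tr\dot\gamma\Lambda=(N+1)P\log\frac1q-\sum_{j,l}x_{jl}\frac{\log p_l-\log(qp_j)}{p_l-qp_j}=\int_0^\infty\frac{\delta(u)}{q+u}\,du .
\end{align*}
In particular, $Q(u)/(q+u)$ is integrable, and hence so is $Q(u)/(1+u)$. We have shown that
\begin{align}
S(\gamma_{k-\epsilon})-S(\gamma)\le-\epsilon\int_0^\infty\frac{\delta(u)}{q+u}\,du+o(\epsilon). \label{eq:first}
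\end{align}

\subsubsection{The second bracket in \eqref{eq:brackets}}
Let $\phi(y)=\pi^{-n}e^{-|y|^2}$ and $\Omega_\epsilon(y)=\cA\cL_{k_\epsilon}(T_y\rho T_y^\dagger)/\phi(y)$, with $T_y$ the Kraus operator of the $\epsilon$-tap. For positive operators we use the nonnegative relative entropy $D(A\|B)=\tr[A\log A-A\log B-A+B]$. The relative entropy of the law of $Y$ with respect to $\phi$ is $\epsilon P-\cW_\rho(\epsilon)$. Therefore
\begin{align}
\cW_\rho(\epsilon)-I(Y;\sC)=\epsilon P-\int\phi(y)\,D\big(\Omega_\epsilon(y)\big\|\gamma_{k-\epsilon}\big)\,dy. \label{eq:secondid}
\end{align}
For each fixed $y$, \eqref{eq:kraus} gives the trace-norm expansions
\begin{align*}
\Omega_\epsilon(y)=\gamma+\sqrt\epsilon\,B(y)+O(\epsilon),\qquad \gamma_{k-\epsilon}=\gamma+O(\epsilon),\qquad B(y)=\sum_i(\bar y_iX_i+y_iX_i^\dagger).
\end{align*}
Compressing both arguments to the span of the first $\ell$ eigenvectors of $\gamma$ cannot increase $D$. On this finite-dimensional space $\gamma$ is invertible, and Taylor expansion gives
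\begin{align*}
\liminf_{\epsilon\downarrow0}\frac1\epsilon D\big(\Omega_\epsilon(y)\big\|\gamma_{k-\epsilon}\big)\ge\frac12\sum_{j,l\le\ell}|\langle j|B(y)|l\rangle|^2\,\frac{\log p_l-\log p_j}{p_l-p_j}.
\end{align*}
The $\phi$-average of $|\langle j|B(y)|l\rangle|^2$ is $x_{jl}+x_{lj}$. Apply Fatou's lemma, let $\ell\to\infty$, and use \eqref{eq:integral}. The integral in \eqref{eq:secondid} is then at least $\epsilon\int_0^\infty Q(u)(1+u)^{-1}du-o(\epsilon)$. Since $\int_0^\infty(1+u)^{-2}du=1$,
\begin{align}
\cW_\rho(\epsilon)-I(Y;\sC)\le\epsilon\int_0^\infty\frac{\delta(u)}{1+u}\,du+o(\epsilon). \label{eq:second}
\end{align}

Adding \eqref{eq:first} and \eqref{eq:second} bounds \eqref{eq:brackets} by
\begin{align*}
-\epsilon(1-q)\int_0^\infty\frac{\delta(u)\,du}{(q+u)(1+u)}+o(\epsilon).
\end{align*}
The integral is nonnegative by \eqref{eq:sign}. This proves \eqref{eq:local}. \hfill\IEEEQED

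\end{document}
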